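\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}
\newcommand{\tr}{^\top}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\XX}{\mathbb{X}}
\renewcommand{\abstractname}{Summary}
\allowdisplaybreaks

\title{Choosing the shape of homothetic ellipsoidal tubes\\
for model predictive control with a given feedback gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
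In the tube model predictive control (MPC) scheme of Parsi, Iannelli and Smith, one ellipsoid is both the terminal set and the shape of every tube section, and it is chosen for maximum volume. We ask whether this choice, or any other made offline, is nearly as good as all the alternatives at once. Maximum volume is not: on three-state plants, with a fine line search, it shrinks the region of attraction by an unbounded factor. We then fix a gain for which the offline problem is feasible, assume symmetric constraints, and maximize the determinant of the slack of the invariance inequality at an explicit contraction rate. The resulting shape admits every plan (initial state, tube centers, inputs and disturbance bound) that any other shape admits, after division by $O(\sqrt m\,n/\log n)$. Here $n$ is the number of states and $m$ the number of states and uncertainty channels. The bound holds for all horizons and plant matrices, and its order is optimal among plants with $m\le2n$. With $O(\log n)$ shapes the factor falls to $7\sqrt m$. For the region of attraction alone, no single shape can guarantee a factor of smaller order than $n/\sqrt{\log n}$. The design attains this order when $m\le 2n$ and the best contraction rate of the gain is bounded away from one.

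\medskip\noindent\textbf{Keywords:} tube model predictive control, region of attraction, invariant ellipsoids, linear fractional uncertainty, analytic center
\end{abstract}

\section{Introduction}

Model predictive control (MPC) enforces constraints by planning over a finite horizon. When the model is uncertain, tube MPC plans a sequence of sets that contains every possible trajectory \cite{KC}. To keep the online problem small, these sets are often translated and scaled copies of one set that is selected offline \cite{Langson,Rakovic}; see \cite{Houska} for a survey of polytopic variants. The selection is made before the initial state is known, and it determines which states and maneuvers the controller will accept.

For ellipsoidal tubes, the shape is usually obtained by optimizing a scalar criterion under linear matrix inequalities (LMIs). Examples are a peak-to-peak gain bound \cite{Abedor} and the constraint tightening \cite{Limon,Schwenkel}. The contraction rate enters these problems bilinearly and is found by a line search. Ellipsoidal bounds can be poor when the plant has several time scales \cite{Venkatesh}. It has also been observed that using several shapes reduces conservatism \cite{Schwenkel}, and that different ellipsoidal tubes accept different initial states \cite{Shaped}. We are not aware of a design that comes with a guarantee relative to all other shapes.

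The issue is particularly visible in the scheme of Parsi, Iannelli and Smith \cite{PIS}, which handles linear fractional uncertainty and optimizes the centers, radii and S-procedure multipliers online. There, the tube shape is also the terminal set, and its volume is maximized in order to obtain a large region of attraction. The two roles conflict. A terminal set only has to be invariant, whereas a tube section needs spare contraction to absorb the uncertainty excited by the plan.

In this work, we ask whether the largest terminal ellipsoid gives approximately the largest region of attraction, and if not, whether some other single shape does. There are three results. First, the maximum-volume design can lose an unbounded factor with three states, whether or not it also selects the gain (Proposition~\ref{prop:volume}). Second, for a given gain and symmetric constraints, a different determinant maximization is within a factor of every competing shape that depends only on the dimensions (Theorem~\ref{thm:main}). The disturbance bound is scaled by the same factor. The online problem is unchanged, and the grid search is replaced by a bisection. Third, the order of the factor is optimal for the set of feasible plans, among plants with no more uncertainty channels than states (Theorem~\ref{thm:lower}). For the region of attraction alone, the upper and lower bounds match when the best contraction rate of the gain is bounded away from one. Otherwise a gap remains.

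The proof uses two classical tools. One is the domination property of analytic centers \cite{BoydElGhaoui}. The other is the interpolation of quadratic norms by parallel sums \cite{AndersonDuffin,Donoghue,KuboAndo}. We use the latter to give an invariant ellipsoid a definite contraction margin with little change of shape, while keeping the structure of the multipliers. For a single known matrix, related bounds go back to Pt\'ak \cite{Ptak}.

\subsection{Notation and background lemmas}

For $Q\succ0$, let $|x|_Q=(x\tr Q^{-1}x)^{1/2}$. The $i$th row of $F$ is $[F]_i$, the $i$th unit vector is $e_i$, and $\mathbf 1$ is a vector of ones. The parallel sum $X:Y$ of $X,Y\succeq0$ is the matrix defined by
\[
 \xi\tr(X:Y)\xi=\min_{\xi_1+\xi_2=\xi}\ \xi_1\tr X\xi_1+\xi_2\tr Y\xi_2 .
\]
It acts blockwise on block diagonal matrices, commutes with invertible congruences, and equals $xy/(x+y)$ for scalars that are not both zero.

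\begin{lemma}[\cite{AndersonDuffin,KuboAndo}]\label{lem:par}
If $X,Y\succeq0$, $MXM\tr\preceq\tilde X$ and $MYM\tr\preceq\tilde Y$, then $M(X:Y)M\tr\preceq\tilde X:\tilde Y$.
\end{lemma}

\begin{lemma}[see \cite{BoydElGhaoui}]\label{lem:det}
If $R_0\succ0$ maximizes the determinant over a convex set of positive semidefinite $m\times m$ matrices, then $R\preceq mR_0$ for every $R$ in the set.
\end{lemma}

The first lemma follows by splitting $M\tr\xi$ as $M\tr\xi_1+M\tr\xi_2$. The second follows from the optimality condition $\trace(R_0^{-1}R)\le m$.

\section{Problem formulation}

The plant is
\begin{equation}\label{eq:plant}
 x^+=Ax+Bu+B_pp+B_ww,\qquad q=C_qx+D_uu+D_ww,\qquad p=\Delta q,
\end{equation}
with $x\in\mathbb R^n$ and $p,q\in\mathbb R^{n_\Delta}$. We put $m=n+n_\Delta$. The time-varying matrix $\Delta$ is block diagonal with norm at most one, and $\|w\|_2\le\omega$. Weights on the blocks and on $w$ are absorbed into the plant matrices. Blocks on which $B_p$ vanishes have no effect and are deleted. The set $\cT$ consists of the block diagonal matrices with one nonnegative multiple of the identity for each block of $\Delta$. The constraint set $\cC=\{(x,u):Fx+Gu\le\mathbf 1\}$ is compact.

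A gain $K$ and a \emph{shape} $Q\succ0$, written $P^{-1}$ in \cite{PIS}, are chosen offline. A tube section is a set $\{x:|x-z|_Q\le\alpha\}$, on which the input is $u=v+K(x-z)$. Define
\[
 M_x=\begin{bmatrix}A+BK\\C_q+D_uK\end{bmatrix},\quad
 M_p=\begin{bmatrix}B_p\\0\end{bmatrix},\quad
 M_w=\begin{bmatrix}B_w\\D_w\end{bmatrix},\quad
 g(z,v,z_+)=\begin{bmatrix}Az+Bv-z_+\\C_qz+D_uv\end{bmatrix}.
\]
By \cite[Proposition 1]{PIS}, every successor of the section $(z,\alpha)$ lies in the section $(z_+,\alpha_+)$ if
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
-\nu_1Q^{-1}&0&0&0&\alpha M_x\tr\\
0&-T&0&0&TM_p\tr\\
0&0&-\nu_2I&0&\omega M_w\tr\\
0&0&0&\nu_1+\nu_2-\alpha_+&g\tr\\
\alpha M_x&M_pT&\omega M_w&g&-\diag(\alpha_+Q,T)
\end{bmatrix}\preceq0
\end{equation}
for $g=g(z,v,z_+)$, some $\nu_1,\nu_2>0$ and some positive definite $T\in\cT$. When such multipliers exist and $\alpha,\alpha_+>0$, we call $(\alpha,\alpha_+,g,\omega)$ a \emph{step} of $Q$.

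Let $\bar f_i(Q)=([F+GK]_iQ[F+GK]_i\tr)^{1/2}$. The offline constraints of \cite{PIS} require that $\bar f(Q)\le\mathbf1$ and that $(1,1,0,\omega)$ is a step. The design there maximizes $\det Q$ under these constraints, with a grid search over $\nu_1\in(0,1)$. We call $Q$ \emph{admissible} if the constraints hold for $\omega=0$.

\begin{assumption}\label{as}
The gain $K$ is given, an admissible shape exists, and $\cC=-\cC$.
\end{assumption}

A \emph{plan} is a tuple $(\omega,x,z_0,\dots,z_N,v_0,\dots,v_{N-1})$. It is feasible for an admissible $Q$ if $(1,1,0,\omega)$ is a step and there are radii $\alpha_l>0$ such that, for $0\le l<N$,
\begin{subequations}\label{eq:online}
\begin{gather}
 \bigl(\alpha_l,\alpha_{l+1},g(z_l,v_l,z_{l+1}),\omega\bigr)\text{ is a step},\qquad
 Fz_l+Gv_l+\alpha_l\bar f(Q)\le\mathbf1,\\
 |x-z_0|_Q\le\alpha_0,\qquad |z_N|_Q+\alpha_N\le1 .
\end{gather}
\end{subequations}
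These are the online constraints of \cite{PIS}; the cost does not affect feasibility. The feasible plans form a convex set $\cF_N(Q)$. The region of attraction $\XX_N^\omega(Q)$ is the set of initial states $x$ of feasible plans with disturbance bound $\omega$. We omit $\omega$ when $M_w=0$.

The goal is to find one shape $Q^\circ$ and a small $\rho$ such that
\begin{equation}\label{eq:goal}
 \cF_N(Q)\subseteq\rho\,\cF_N(Q^\circ)\qquad\text{for every admissible }Q\text{ and every }N\ge1 .
\end{equation}
This implies $\XX^\omega_N(Q)\subseteq\rho\,\XX_N^{\omega/\rho}(Q^\circ)$.

\section{Tube shape design}

Assumption~\ref{as} holds throughout this section. We first express steps through a linear slack map, then design the shape, and finally transfer tubes from an arbitrary shape to the designed one.

\subsection{Reformulation of the tube inclusion}

With $M=[M_x\ \ M_p]$, define the $m\times m$ slack
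\[
 R(Q_+,Q_-,T)=\diag(Q_+,T)-M\diag(Q_-,T)M\tr .
\]
It is linear, increasing in $Q_+$ and decreasing in $Q_-$. For $\tau\ge0$, let
\[
 \cK_\tau=\{Q\succeq0:\ R(\tau Q,Q,T)\succeq0\text{ for some }T\in\cT\}.
\]
These convex cones grow with $\tau$. The \emph{rate} of $Q\succ0$ is $\sigma(Q)=\min\{\tau:Q\in\cK_\tau\}$. The minimum is attained because $B_pTB_p\tr\preceq\tau Q$ bounds $T$. Moreover,
\begin{equation}\label{eq:strict}
 R(\tau'Q,Q,T+\epsilon I)=R(\tau Q,Q,T)+\diag\bigl((\tau'-\tau)Q-\epsilon B_pB_p\tr,\ \epsilon I\bigr),
\end{equation}
so at any $\tau'>\sigma(Q)$ the slack and the multiplier can both be made positive definite.

\begin{lemma}\label{lem:step}
Let $Q\succ0$ and $\alpha,\alpha_+>0$.
\begin{enumerate}
\item $(\alpha,\alpha_+,g,\omega)$ is a step if and only if there are $s\in(0,1)$, $\theta\in(0,1]$ and a positive definite $T\in\cT$ with
\begin{equation}\label{eq:step}
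 (1-s)\,R\bigl(\alpha_+^2Q,\ \alpha^2Q/s,\ T\bigr)\ \succeq\ \Gamma:=\frac{gg\tr}{1-\theta}+\frac{\omega^2M_wM_w\tr}{\theta}.
\end{equation}
Here $\theta=1$ is allowed only if $g=0$, and the first term is then dropped. Every such $s$ satisfies
\begin{equation}\label{eq:rate}
 \sigma(Q)\alpha^2\le s\alpha_+^2,\qquad\text{equivalently}\qquad(1-s)\alpha_+^2\le\alpha_+^2-\sigma(Q)\alpha^2 .
\end{equation}
\item A step remains a step if it is multiplied by a positive number, if $\alpha_+$ is raised, or if $\omega$ is lowered. It also remains a step if $(\Lambda,\sqrt\tau\Lambda,0,0)$ is added, where $\Lambda,\tau>0$ and $Q\in\cK_\tau$.
\item If $\lambda>\sqrt{\sigma(Q)}$, then $(\alpha,\lambda\alpha,0,0)$ is a step. If channel $j$ is a scalar block, then so is $\bigl(\alpha,\ \lambda\alpha+|c|\,|B_pe_j|_Q,\ (0,ce_j),\ 0\bigr)$ for every $c\in\mathbb R$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:step}. It follows that $Q$ is admissible exactly when $\bar f(Q)\le\mathbf1$ and $\sigma(Q)<1$. The best rate of the gain and its margin are
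\[
 \tau_*=\inf_{Q\succ0}\sigma(Q),\qquad\gamma=1-\tau_*\in(0,1].
\]
An admissible shape is called \emph{tight} if $\max_i\bar f_i(Q)=1$.

\begin{lemma}\label{lem:tight}
Every admissible $Q$ has a tight multiple $c^2Q$, with $c\ge1$ and $\cF_N(Q)\subseteq\cF_N(c^2Q)$. For a tight shape, all radii in \eqref{eq:online} are at most one.
\end{lemma}
\begin{proof}
Replacing $(Q,\alpha_l)$ by $(c^2Q,\alpha_l/c)$ leaves the sections and \eqref{eq:step} unchanged, and enlarges the terminal set. The offline step is retained by Lemma~\ref{lem:step}(ii). If $(z+e,v+Ke)\in\cC$ whenever $|e|_Q\le\alpha$, then symmetry and convexity give $(e,Ke)\in\cC$ for these $e$. Hence $\alpha_l\bar f(Q)\le\mathbf1$ for $l<N$, while $\alpha_N\le1$ by the terminal constraint.
\end{proof}

\subsection{Offline design}

By \eqref{eq:step}, the effect of the plan and of the disturbance is absorbed by the slack. We therefore maximize the determinant of the slack. For $\tau\in(\tau_*,1)$, consider the convex program
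\begin{equation}\label{eq:design}
 \max_{Q\succeq0,\ T\in\cT}\ \log\det R(\tau Q,Q,T)\quad\text{s.t.}\quad R(\tau Q,Q,T)\succeq0,\quad \bar f_i(Q)^2\le1\ \ \text{for all }i.
\end{equation}
Its feasible set is compact and, by \eqref{eq:strict}, contains a point with positive definite slack. Let $(Q_\tau,T_\tau)$ be a maximizer and $R_\tau\succ0$ its slack.

\begin{proposition}\label{prop:dom}
The shape $Q_\tau$ is admissible. Every feasible pair $(Q,T)$ of \eqref{eq:design} satisfies
\[
 R(\tau Q,Q,T)\preceq mR_\tau\qquad\text{and}\qquad mQ_\tau-Q\in\cK_\tau .
\]
\end{proposition}
\begin{proof}
The first inequality is Lemma~\ref{lem:det}. Put $\hat M=[M_x/\sqrt\tau\ \ M_p]$, so that $R(\tau Q,Q,T)=X-\hat MX\hat M\tr$ with $X=\diag(\tau Q,T)$. At the maximizer, $X\succeq R_\tau\succ0$. Thus $Q_\tau$ is positive definite and admissible, and $\hat M$ is Schur stable. By linearity, $Y=\diag(\tau(mQ_\tau-Q),\,mT_\tau-T)$ satisfies $Y-\hat MY\hat M\tr\succeq0$. Stability of $\hat M$ gives $Y\succeq0$. Hence $mT_\tau-T\in\cT$ certifies that $mQ_\tau-Q\in\cK_\tau$.
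\end{proof}

Proposition~\ref{prop:dom} does not cover shapes whose rate exceeds $\tau$, and that rate can be arbitrarily close to one. The next result replaces such a shape by a nearby one with a definite margin.

\begin{proposition}\label{prop:deform}
Let $Q\succ0$ belong to $\cK_1$, let $\epsilon>0$, and let $\tau>1-\epsilon\gamma/(4+2\epsilon)$. There is $Q^\sharp\in\cK_\tau$ with
\[
 Q^\sharp-Q\in\cK_1,\qquad Q^\sharp\preceq(1+\epsilon)^nQ .
\]
\end{proposition}
\begin{proof}
Choose $Q'\succ0$ whose rate $\tau'<1$ satisfies $\tau\ge1-\epsilon(1-\tau')/(4+2\epsilon)$. Take $T,T'\in\cT$ with $R(Q,Q,T)\succeq0$ and $R(\tau'Q',Q',T')\succeq0$. Let $t_1\le\dots\le t_n$ be the eigenvalues of $Q^{-1}Q'$, and set
\[
 Z_j=Q:(Q'/t_j),\qquad\tilde Z_j=Q:(\tau'Q'/t_j),\qquad T_j=T:(T'/t_j)\in\cT .
\]
Lemma~\ref{lem:par}, applied to $\diag(Q,T)$ and $\diag(Q',T')/t_j$, gives $R(\tilde Z_j,Z_j,T_j)\succeq0$. Since $\tilde Z_j\preceq Z_j$, we have $Z_j\in\cK_1$. With $c_j=\epsilon(1+\epsilon)^{j-1}$, put
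\[
 Q^\sharp=Q+\sum_{j=1}^nc_jZ_j,\qquad\tilde Q=Q+\sum_{j=1}^nc_j\tilde Z_j .
\]
Then $Q^\sharp-Q\in\cK_1$ and $R(\tilde Q,Q^\sharp,T+\sum_jc_jT_j)\succeq0$. Also $Q^\sharp\preceq(1+\epsilon)^nQ$, because $Z_j\preceq Q$.

It remains to show $\tilde Q\preceq\tau Q^\sharp$. After a congruence, $Q=I$ and $Q'=\diag(t_1,\dots,t_n)$. Then $Z_j$ and $\tilde Z_j$ are diagonal, with
\[
 (Z_j)_{ii}=\frac{t_i}{t_i+t_j},\qquad
 (Z_j-\tilde Z_j)_{ii}=(1-\tau')\,\frac{t_j}{\tau't_i+t_j}\,(Z_j)_{ii}.
\]
The middle fraction is at least $1/2$ for $j\ge i$. Let $S_i=\sum_{j\ge i}c_j(Z_j)_{ii}$, so that $S_i\ge c_i/2$. We obtain
\[
 (Q^\sharp-\tilde Q)_{ii}\ge\tfrac12(1-\tau')S_i,\qquad
 Q^\sharp_{ii}\le(1+\epsilon)^{i-1}+S_i\le(1+2/\epsilon)S_i .
\]
Their ratio is at least $\epsilon(1-\tau')/(4+2\epsilon)\ge1-\tau$, as required.
\end{proof}

If $Q$ is admissible and $\tau<1$, then $Q^\sharp/(1+\epsilon)^n$ is feasible in \eqref{eq:design} with some multiplier. Adding the cone memberships in Propositions~\ref{prop:dom} and~\ref{prop:deform} gives
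\begin{equation}\label{eq:slow}
 m(1+\epsilon)^nQ_\tau-Q\in\cK_1\qquad\text{whenever}\qquad0<1-\tau<\frac{\epsilon\gamma}{4+2\epsilon}.
\end{equation}

\subsection{Transfer of tubes between shapes}

The two estimates below keep the centers and inputs of a tube and change its radii. The first enlarges the radius additively, and the second enlarges its square.

\begin{proposition}\label{prop:transfer}
Let $\tau\in(\tau_*,1)$, and let $Q$ be tight with rate $\sigma$. Then $\cF_N(Q)\subseteq\rho\,\cF_N(Q_\tau)$ for all $N$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $\sigma\ge\frac12$, $\ \mu Q_\tau-Q\in\cK_1$ for some $\mu\ge1$, and $\ \rho\ge\sqrt\mu\,\bigl(2+2\frac{1-\sigma}{1-\tau}\bigr)$;
\item $\sigma\le2\tau-1$ and $\ \rho\ge\sqrt m\,\bigl(1+\sqrt{2/(1-\tau)}\bigr)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $(\alpha,\alpha_+,g,\omega)$ be a step of $Q$ with $\alpha,\alpha_+\le1$, and let $s,T,\Gamma$ be as in \eqref{eq:step}. In each case we give an increasing function $\beta$ for which $(\beta(\alpha),\beta(\alpha_+),g,\omega)$ is a step of $Q_\tau$.

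\emph{Case (a).} Put $Z=\mu Q_\tau-Q\succeq0$ and choose $T_Z\in\cT$ with $R(Z,Z,T_Z)\succeq0$. By \eqref{eq:rate}, both $b=\alpha^2/s$ and $\alpha_+^2$ are at most $\alpha_+^2/\sigma$. Therefore
\[
 R\Bigl(\frac{\alpha_+^2}{\sigma}\mu Q_\tau,\ b\mu Q_\tau,\ T+bT_Z\Bigr)\succeq R(\alpha_+^2Q,bQ,T)+bR(Z,Z,T_Z)\succeq\frac{\Gamma}{1-s}.
\]
Thus $(\sqrt\mu\,\alpha,\sqrt{\mu/\sigma}\,\alpha_+,g,\omega)$ is a step of $Q_\tau$. Let $\Lambda=2(1-\sigma)/(1-\tau)$ and add $\sqrt\mu\,(\Lambda,\sqrt\tau\Lambda,0,0)$. We have $\sigma^{-1/2}-1\le1-\sigma$ on $[\frac12,1]$, and $1-\sqrt\tau\ge(1-\tau)/2$. Hence $\alpha_+/\sqrt\sigma+\sqrt\tau\Lambda\le\alpha_++\Lambda$, and we can take $\beta(\alpha)=\sqrt\mu\,(\alpha+\Lambda)$.

\emph{Case (b).} Put $\mu=m$ and $b=(1-s)\alpha_+^2/(\tau-\sigma)$. Choose $T_\sigma\in\cT$ with $R(\sigma Q,Q,T_\sigma)\succeq0$. Then
\[
 \Gamma\preceq R\bigl((1-s)\alpha_+^2Q,\,0,\,(1-s)T\bigr)+bR(\sigma Q,Q,T_\sigma)=bR(\tau Q,Q,\bar T),
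\]
where $\bar T=T_\sigma+(1-s)T/b$. Since $\Gamma\succeq0$, the pair $(Q,\bar T)$ is feasible in \eqref{eq:design}. Proposition~\ref{prop:dom} gives $\Gamma\preceq mbR_\tau$. Define
\[
 \beta(\alpha)^2=m\Bigl(\frac{\alpha^2}{\tau-\sigma}+\frac1{1-\tau}\Bigr)
\]
and abbreviate $\beta=\beta(\alpha)$, $\beta_+=\beta(\alpha_+)$. From $\alpha\le1$ and \eqref{eq:rate},
\[
 \beta_+^2-\tau\beta^2\ge m\,\frac{\alpha_+^2-\sigma\alpha^2}{\tau-\sigma}\ge mb>0 .
\]
So $\tilde s=\tau\beta^2/\beta_+^2$ lies in $(0,1)$, and
\[
 (1-\tilde s)\,R\bigl(\beta_+^2Q_\tau,\ \beta^2Q_\tau/\tilde s,\ \beta_+^2T_\tau/\tau\bigr)=\frac{\beta_+^2-\tau\beta^2}{\tau}R_\tau\succeq\Gamma .
\]
This is the required step. Also $\beta(1)^2\le2m/(1-\tau)$, because $\tau-\sigma\ge1-\tau$.

\emph{The remaining constraints.} In both cases $Q\preceq\mu Q_\tau$, $\ \beta(\alpha)\ge\sqrt\mu\,\alpha$ and $\rho\ge\sqrt\mu+\beta(1)$. Take a plan in $\cF_N(Q)$, whose radii are at most one by Lemma~\ref{lem:tight}. Divide the plan by $\rho$ and use the radii $\beta(\alpha_l)/\rho$. The steps are valid by homogeneity. The other constraints in \eqref{eq:online} follow from
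\[
 Fz_l+Gv_l+\beta(\alpha_l)\bar f(Q_\tau)\le(1+\beta(1))\mathbf1,\qquad
 |x-z_0|_{Q_\tau}\le\sqrt\mu\,\alpha_0,\qquad|z_N|_{Q_\tau}\le\sqrt\mu .
\]
Finally, the offline step of $Q$ yields the step $(\beta(1),\beta(1),0,\omega)$ of $Q_\tau$. Dividing by $\beta(1)\le\rho$ and lowering the disturbance bound gives $(1,1,0,\omega/\rho)$.
\end{proof}

\section{Tube MPC with slack-maximizing shapes}

Let $\kappa=n/\ln(n+1)$. The inequality $\ln(1+n)\le n/\sqrt{1+n}$ shows that $\kappa\ge\sqrt{n+1}>1$.

\begin{algo}[Shape design for a given gain]\label{alg}\leavevmode
\begin{enumerate}[label=\arabic*.]
\item Offline, find $\tau_*$ by bisection on the LMI $R(\tau Q,Q,T)\succ0$, $Q\succ0$, $T\in\cT$.
\item Offline, solve \eqref{eq:design} with $\tau=1-\gamma/(10\kappa)$.
\item Online, run the controller of \cite{PIS} with the shape $Q_\tau$.
\end{enumerate}
\end{algo}

The offline steps do not use the horizon, the initial state or the disturbance matrices.

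\subsection{Comparison with all other shapes}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item The shape of Algorithm~\ref{alg} satisfies \eqref{eq:goal} with
\[
 \rho=\sqrt m\,\min\bigl\{22\kappa,\ 6\sqrt{\kappa/\gamma}\bigr\}.
\]
\item Let $J=\lceil\log_2(4n+3)\rceil$ and $\tau_i=1-2^{-i}\gamma$. For every admissible $Q$ there is $i\in\{1,\dots,J\}$ such that $\cF_N(Q)\subseteq7\sqrt m\,\cF_N(Q_{\tau_i})$ for all $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:tight} we may take $Q$ tight. Let $\sigma\ge\tau_*$ be its rate. Cases (a) and (b) refer to Proposition~\ref{prop:transfer}. Whenever $\frac12\le\sigma\le\tau$, case (a) holds with $\mu=m$ by Proposition~\ref{prop:dom}.

(i) Suppose first that $\sigma>\tau$. For $\epsilon=1/(2\kappa)$ we have $\epsilon/(4+2\epsilon)>1/(10\kappa)$ and $(1+\epsilon)^n\le\sqrt{n+1}\le\kappa$. By \eqref{eq:slow}, case (a) gives the factor $4\sqrt{m\kappa}$, which is below both claimed bounds.

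Now let $\sigma\le\tau$. If $\sigma\le2\tau-1$, case (b) gives $\sqrt m\,(1+\sqrt{20\kappa/\gamma})$. If $\sigma>2\tau-1$, then $\sigma>0.8$ and case (a) gives $6\sqrt m$. Both are at most $6\sqrt{m\kappa/\gamma}$, which proves the second bound. For the first bound, case (a) gives $\sqrt m\,(2+20\kappa)\le22\kappa\sqrt m$ when $\sigma\ge\frac12$. When $\sigma<\frac12$ we have $\gamma>\frac12$, so the second bound is the smaller one.

(ii) If $\sigma>\tau_J$, use \eqref{eq:slow} with $\epsilon=1/n$ and $\tau=\tau_J$. Case (a) gives $4\sqrt{\mathrm e\,m}<7\sqrt m$. If $\frac12\le\sigma\le\tau_J$, take the smallest $i\ge1$ with $\sigma\le\tau_i$. Then $1-\sigma\le2(1-\tau_i)$, and case (a) gives $6\sqrt m$. If $\sigma<\frac12$, then $\gamma>\frac12$ and $\sigma\le2\tau_2-1$, so case (b) with $\tau=\tau_2$ gives $5\sqrt m$.
\end{proof}

To use part (ii), the controller selects at the initial time any of the $J$ shapes that has a feasible plan, and keeps it.

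\begin{remark}
Small disturbances need not be scaled. Suppose that $(1,1,0,2\rho\omega)$ is a step of some admissible shape. By \eqref{eq:goal}, the zero plan with disturbance bound $2\omega$ is feasible for $Q^\circ$. Averaging with this plan gives $\XX_N^\omega(Q)\subseteq2\rho\,\XX_N^\omega(Q^\circ)$ for all admissible $Q$.
\end{remark}

\begin{remark}\label{rem:gain}
The gain must be fixed in \eqref{eq:goal}. Already with two states, no single pair $(K,Q)$ admits the plans of all other pairs within a bounded factor; see Appendix~\ref{app:gain}.
\end{remark}

\section{Examples}

Two families of plants without disturbances are analyzed. The first shows the failure of the maximum-volume design. The second limits what any offline design can achieve.

\subsection{A three-state example}

Let the horizon $N$ be the sixth power of an integer greater than one, and consider
\begin{equation}\label{eq:ex1}
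 x_1^+=x_1+u,\qquad x_2^+=0,\qquad x_3^+=x_2+p,\qquad q=x_1/N,
\end{equation}
with $|x_1|\le N$ and $|x_2|,|x_3|,|u|\le1$. The \emph{reach} of a design is $\sup\{X:Xe_1\in\XX_N(Q)\}$. Let $K_0=-e_1\tr$.

\begin{proposition}\label{prop:volume}
The following hold for the plant \eqref{eq:ex1}.
\begin{enumerate}
\item With the gain $K_0$, the shape $\diag(1,\frac19,1)$ has reach at least $N/4$.
\item With the gain $K_0$, the maximum-volume shape has reach at most $4\sqrt N$ whenever the search grid contains a point of $[1-N^{-1/2},1)$.
\item If the gain is also optimized, then every admissible design whose determinant is at least half of the supremum has reach at most $7N^{2/3}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:volume}. For the gain $K_0$, making $Q_{11}$ and $Q_{22}$ small shows that $\gamma=1$. Theorem~\ref{thm:main} then gives $\rho<18$, so Algorithm~\ref{alg} has reach at least $N/72$.

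\subsection{A worst-case example}

Let $k\ge2$ be a power of two, let $L\ge2$ be an integer, and put $a=1-1/L$ and $N=kL$. Let $h_1,\dots,h_k\in\{\pm1\}^k$ be the orthogonal columns of a Hadamard matrix. Let $A_\xi=aI+(1-a)U$, where $Ue_i=e_{i+1}$ for $i<k$ and $Ue_k=0$. The states are $\chi\in\mathbb R$ and $\xi,\eta,\zeta\in\mathbb R^k$, and the inputs are $u,\bar u\in\mathbb R^k$. With scalar blocks $\Delta_0,\dots,\Delta_k$, the plant is
\begin{equation}\label{eq:ex2}
 \chi^+=0,\qquad\xi^+=A_\xi\xi+e_1\Delta_0\chi,\qquad
 \eta^+=a\eta+\sum_{j=1}^kh_j\Delta_ju_j,\qquad\zeta^+=\zeta+u+\bar u,
\end{equation}
so that $q=(\chi,u)$. The constraints are $\|(\chi,\xi,\eta,u)\|_\infty\le1$, $\|\zeta\|_\infty\le N$ and $\|\bar u\|_\infty\le\delta:=1/(32k(N+1))$. The gain is given by $u=0$ and $\bar u=-\zeta$.

The chain $\xi$ forces a shape that serves all initial states to contract slowly. The directions $h_j$ force it to be thin along at least one of them. These two losses multiply.

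\begin{theorem}\label{thm:lower}
The plant \eqref{eq:ex2} has $n=3k+1$, $m=4k+2$ and $1/L\le\gamma\le2/L$. For an absolute constant $c>0$, the following hold at the horizon $N=kL$.
\begin{enumerate}
\item If an admissible $Q^\circ$ satisfies $\cF_N(Q)\subseteq\rho\,\cF_N(Q^\circ)$ for all admissible $Q$, then
\[
 \rho\ge c\sqrt m\,\min\bigl\{\kappa,\sqrt{\kappa/\gamma}\bigr\}.
\]
\item If an admissible $Q^\circ$ satisfies $\XX_N(Q)\subseteq\rho\,\XX_N(Q^\circ)$ for all admissible $Q$, then $\rho\ge c\sqrt{m\kappa}$.
\item If a list of $J$ admissible shapes contains, for each admissible $Q$, a member $Q^\circ$ with $\XX_N(Q)\subseteq\rho\,\XX_N(Q^\circ)$, then $\rho\ge c\sqrt{m/J}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (i) matches Theorem~\ref{thm:main}(i) in both $n$ and $\gamma$. Part (iii) shows that, for a list of that length, the factor in Theorem~\ref{thm:main}(ii) is optimal up to $O(\sqrt{\log n})$.

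The example also shows that a coarse grid is no remedy for Proposition~\ref{prop:volume}. For $L=2$, inequality \eqref{eq:chain} below gives $\rho\ge0.9^{-k/2}/(4k)$ for every shape with rate at most $0.9$.

\section{Conclusion and Outlook}

The volume of the terminal ellipsoid does not control the region of attraction of homothetic ellipsoidal tube MPC. For a given gain and symmetric constraints, maximizing the determinant of the invariance slack does, up to a factor that depends only on the dimensions and also scales the disturbance. Among plants with $m\le2n$, the best factor that one shape can guarantee for all plans has order $n^{3/2}/\log n$. A logarithmic number of shapes reduces it to $O(\sqrt n)$.

Two questions remain open. For the region of attraction alone, with $m\le2n$ and unrestricted $\gamma$, we have only located the optimal factor between the orders $n/\sqrt{\log n}$ and $n^{3/2}/\log n$. Improving the upper bound would require changing the plan as well as the radii. The choice of the gain is also unresolved, and Remark~\ref{rem:gain} shows that it must take the intended maneuvers into account. The guarantees here are worst-case bounds with unoptimized constants, and the design has not been evaluated numerically.

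\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

Put $\nu_3=\alpha_+-\nu_1-\nu_2$. By a Schur complement, \eqref{eq:lmi} is equivalent to $\nu_3\ge0$ and
\begin{equation}\label{eq:schur}
 \diag(\alpha_+Q,T)\succeq\frac{\alpha^2}{\nu_1}M_xQM_x\tr+M_pTM_p\tr+\frac{\omega^2}{\nu_2}M_wM_w\tr+\frac{gg\tr}{\nu_3}.
\end{equation}
This also holds for nonnegative multipliers, if a term with zero denominator is required to have zero numerator and is dropped.

(i) Multiply \eqref{eq:schur} by $\alpha_+$, put $s=\nu_1/\alpha_+$ and $\theta=\nu_2/(\nu_2+\nu_3)$, and rename $\alpha_+T$ as $T$. This reversible substitution gives \eqref{eq:step}. Since $\Gamma\succeq0$, we have $Q\in\cK_{s\alpha_+^2/\alpha^2}$, which is \eqref{eq:rate}.

(ii) The claims on $\alpha_+$ and $\omega$ follow from \eqref{eq:step}. The matrix in \eqref{eq:lmi} is linear in the step and its multipliers. We may therefore scale a step, and add to it any solution with nonnegative multipliers. If $R(\tau Q,Q,T_0)\succeq0$, then $(\Lambda,\sqrt\tau\Lambda,0,0)$ is such a solution, with $\nu_1=\sqrt\tau\Lambda$, $\nu_2=0$ and $T=\Lambda T_0/\sqrt\tau$.

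(iii) For the first claim, take $s\in(\sigma(Q)/\lambda^2,1)$ in \eqref{eq:step} and use \eqref{eq:strict}. For $c\ne0$, add $(0,b,(0,ce_j),0)$ with $b=|c|\,|B_pe_j|_Q$. This satisfies \eqref{eq:schur} with $\nu_1=\nu_2=0$ and $T=(c^2/b)e_je_j\tr$. \qed

\subsection{Proof of Proposition~\ref{prop:volume}}\label{app:volume}

For the gain $K_0$, the diagonal of $R(\tau Q,Q,T)$ is
\begin{equation}\label{eq:diag}
 \bigl(\tau Q_{11},\ \ \tau Q_{22},\ \ \tau Q_{33}-Q_{22}-T,\ \ T-Q_{11}/N^2\bigr),
\end{equation}
and the slack is diagonal when $Q$ is. Write $y_l$ for the first coordinate of $z_l$. For any gain and any tight shape, a feasible tube from $Xe_1$ contains a trajectory with $|u|\le1$. Hence
\begin{equation}\label{eq:drift}
 y_l\ge X-l-\sqrt{Q_{11}} .
\end{equation}

(i) By \eqref{eq:diag}, the rate is $\frac19+N^{-2}<\frac14$. Take $z_l=\frac14(N-l)e_1$, $v_l=-\frac14$ and $\alpha_l=\frac12$. The steps are valid by Lemma~\ref{lem:step}(ii) and (iii) with $\lambda=\frac12$, since $y_l/N\le\frac14$. The other constraints hold by inspection.

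(ii) At the grid value $\nu_1=\tau$, the offline constraints and \eqref{eq:diag} give $Q_{11},Q_{33}\le1$ and $Q_{22}\le\tau-Q_{11}/N^2$. By Hadamard's inequality, the unique maximizer for $\tau\ge\frac12$ is $Q=\diag(1,\tau-N^{-2},1)$. The search thus returns the largest grid value, and $\sqrt{Q_{22}}\ge1-2/\sqrt N$.

Apply the tube inclusion to the points $z_l\pm\alpha_l\sqrt{Q_{22}}\,e_2$ with $\Delta=\pm1$, and compare third coordinates. As $Q_{33}=1$ and $\alpha_l\le1$,
\[
 \alpha_{l+1}\ge\sqrt{Q_{22}}\,\alpha_l+|y_l|/N\ge\alpha_l-2/\sqrt N+y_l/N .
\]
Summing over $l<\sqrt N$ and using \eqref{eq:drift} gives $1\ge-2+(X-\sqrt N)/\sqrt N$. Therefore $X\le4\sqrt N$.

(iii) Put $t=N^{2/3}$ and $r_0=t/2$. The choice $K=-e_1\tr/r_0$, $Q=\diag(r_0^2,\frac14,1)$ is admissible. Indeed, for $\tau=1-1/r_0$ and $T=\frac18=r_0^3/N^2$, the second and third diagonal entries of the slack are positive, and its only other nonzero entries form the block
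\[
 \tau r_0\begin{bmatrix}1&-r_0/N\\-r_0/N&r_0^2/N^2\end{bmatrix}\succeq0
\]
in rows and columns $1$ and $4$. The supremum of the determinant is therefore at least $t^2/16$.

Take a design as in the statement. By Lemma~\ref{lem:tight} we may assume it is tight. Let $r=\sqrt{Q_{11}}$ and $\sigma=\sigma(Q)$. Hadamard's inequality gives $r\ge t/6>1$. Since $KQK\tr\le1$,
\[
 (e_1\tr+K)Q(e_1\tr+K)\tr\ge(r-1)^2,\qquad(e_1\tr+K)Qe_1\ge r^2-r .
\]
The first inequality implies $1-\sigma\le2/r$. Now choose $T$ with $R(Q,Q,T)\succeq0$. Its $(3,3)$ entry gives $T\le1$. Thus its $(1,1)$ and $(4,4)$ entries are at most $2r$ and $1$, while its $(1,4)$ entry has modulus at least $(r^2-r)/N$. It follows that $r(r-1)^2\le2N^2$, and so $r\le2t$.

The third and fourth diagonal entries of \eqref{eq:step} give $T\le\alpha_{l+1}^2$ and $y_l^2/N^2\le(1-s)T$. By \eqref{eq:rate},
\[
 \sum_{l<t}\frac{y_l^2}{N^2}\le\sum_{l<t}(\alpha_{l+1}^2-\sigma\alpha_l^2)\le1+\frac{2t}{r}\le13 .
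\]
Some $l<t$ therefore has $y_l\le\sqrt{13}\,t$, and \eqref{eq:drift} gives $X\le(\sqrt{13}+3)t<7t$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{Competing shapes.} We have $A_K:=A+BK=\diag(0,A_\xi,aI,0)$, and every shape satisfies $A_KQA_K\tr\preceq\sigma(Q)Q$. Hence $\sigma(Q)\ge a^2$. For $Q=\diag(\epsilon,Q_\xi,Q_\eta,\delta^2I)$, use the multiplier $\epsilon$ on channel $0$ and zero on the others. This shows that, as $\epsilon\to0$, the rate tends to the least $\tau$ with $A_\xi Q_\xi A_\xi\tr\preceq\tau Q_\xi$. A suitable $Q_\xi\preceq I$ brings this arbitrarily close to $a^2$. Thus $\gamma=1-a^2\in[1/L,2/L]$. We use $k+1$ shapes of this form, each with $\epsilon$ small.

Shape $0$ has $Q_\xi=Q_\eta=I$. It is admissible because $\|A_\xi\|_2<1$: equality would require a nonzero fixed vector of $U$. Let $x^0$ be the state with $\chi=\frac12$ and all other entries zero. It is feasible by Lemma~\ref{lem:step}(iii), with zero inputs, $z_0=x^0$, $\alpha_0=\frac12$, and $z_l=0$, $\alpha_l=1$ for $l\ge1$.

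For $1\le j\le k$, shape $j$ has $Q_\eta=(I+h_jh_j\tr)/2$ and rate below $\lambda^2$, where $\lambda=1-1/(2L)$. Let $x^j$ be the state with $\zeta=-(k/16)e_j$ and all other entries zero. Apply $u_j=\frac1{16}$ at the $k$ times $0,L,\dots,(k-1)L$, keep all other planned inputs zero, and let the centers follow the nominal model. Then $z_N=0$. Since $|h_j|_{Q_\eta}\le2$, Lemma~\ref{lem:step}(iii) with $\alpha_0=\frac12$ gives radii at most $\frac12+\frac18(1-\lambda^L)^{-1}<1$. This plan is feasible.

\emph{A common shape is slow.} Let $Q^\circ$ be as in (i) or (ii), without loss of generality tight, and let $\sigma$ be its rate. In both cases $x^j/\rho\in\XX_N(Q^\circ)$ for all $j$. Write $Q^\circ_\xi$ and $Q^\circ_\eta$ for its diagonal blocks, whose diagonal entries are at most one.

The successors of $x^0/\rho$ for $\Delta_0=\pm1$ lie in one section of radius at most one. Hence $Q^\circ\succeq\hat e\hat e\tr/(4\rho^2)$, where $\hat e$ is the unit vector of $\xi_1$. Applying $A_K$ repeatedly gives
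\[
 \frac{(\mathbf1\tr A_\xi^{N/2}e_1)^2}{4\rho^2}\le\sigma^{N/2}\,\mathbf1\tr Q^\circ_\xi\mathbf1\le\sigma^{N/2}k^2 .
\]
The number $\mathbf1\tr A_\xi^{N/2}e_1$ is the probability that a binomial variable with parameters $N/2$ and $1/L$ is less than $k$. It is at least $\frac12$ by Markov's inequality. Therefore
\begin{equation}\label{eq:chain}
 \sigma^{N/4}\ge\frac1{4k\rho},\qquad\text{and hence}\qquad N(1-\sqrt\sigma)\le2\ln(4k\rho).
\end{equation}
All three claims are immediate if $\rho>k^2$, so assume $\rho\le k^2$. For the radii $\beta_l$ of any feasible plan of $Q^\circ$, put $d_l=\beta_{l+1}-\sqrt\sigma\beta_l$. These numbers are nonnegative by \eqref{eq:rate}, and
\begin{equation}\label{eq:budget}
 \sum_{l<N}d_l\le1+N(1-\sqrt\sigma)\le S:=1+2\ln(4k^3).
\end{equation}

\emph{Inputs consume the margin.} Let $v_{l,j}$ be the planned value of $u_j$ at time $l$, and put $H_j=h_j\tr(Q^\circ_\eta)^{-1}h_j$. The diagonal entry of \eqref{eq:step} for channel $j$ gives $v_{l,j}^2\le(1-s)T_{jj}$. Testing \eqref{eq:step} with the vector $(Q^\circ_\eta)^{-1}h_j$ in the coordinates $\eta$ gives $T_{jj}H_j\le\beta_{l+1}^2-a^2\beta_l^2/s$. Thus
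\begin{equation}\label{eq:input}
 H_jv_{l,j}^2\le(1-s)\bigl(\beta_{l+1}^2-a^2\beta_l^2/s\bigr).
\end{equation}
Let $D=\beta_{l+1}^2-\sigma\beta_l^2$, so that $D\le2d_l\beta_{l+1}$. By \eqref{eq:rate}, $1-s\le D/\beta_{l+1}^2$. The second factor in \eqref{eq:input} is at most $D+(\sigma-a^2)\beta_l^2\le D+2\beta_{l+1}^2/L$.

The average of the $H_j$ is $\trace((Q^\circ_\eta)^{-1})\ge k$. Fix $j$ with $H_j\ge k$. Then every feasible plan of $Q^\circ$ satisfies
\begin{equation}\label{eq:key}
 k\,v_{l,j}^2\le4d_l\,(d_l+1/L).
\end{equation}

(i) The scaled plan of shape $j$ has $v_{l,j}=1/(16\rho)$ at $k$ times. By \eqref{eq:budget}, one of these times has $d_l\le S/k$. Then \eqref{eq:key} gives
\[
 \rho^2\ge\frac{k}{2048}\cdot\frac kS\cdot\min\Bigl\{\frac kS,\,L\Bigr\}.
\]
The numbers $k$, $k/S$ and $L$ are within constant factors of $m$, $\kappa$ and $1/\gamma$, which proves the claim.

(ii) Take any feasible plan from $x^j/\rho$. The applied input $u$ equals its planned value, $\|\bar u\|_\infty\le\delta$, and $\|\zeta\|_\infty\le\delta$ on the terminal set. Hence
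\begin{equation}\label{eq:work}
 \sum_{l<N}|v_{l,j}|\ge\frac k{16\rho}-(N+1)\delta\ge\frac k{32\rho}.
\end{equation}
By \eqref{eq:key}, \eqref{eq:budget} and the Cauchy--Schwarz inequality, $\sqrt k\sum_l|v_{l,j}|\le2S+2\sqrt{kS}$. Since $S=O(k)$, it follows that $\rho$ is at least a constant times $k/\sqrt S$.

(iii) Make every listed shape tight. One of them, $Q^\circ$, accepts $x^j/\rho$ for all $j$ in a set $\mathcal I\subseteq\{1,\dots,k\}$ with $|\mathcal I|\ge k/J$. Inequalities \eqref{eq:input} and \eqref{eq:work} do not depend on \eqref{eq:chain}, so they apply to each $j\in\mathcal I$. The right side of \eqref{eq:input} is at most $(\beta_{l+1}-a\beta_l)^2$, and $\beta_{l+1}\ge a\beta_l$. Taking square roots and summing gives $\sqrt{H_j}\,k/(32\rho)\le1+N/L\le2k$. Thus $H_j\le(64\rho)^2$. By the Cauchy--Schwarz inequality,
\[
 (|\mathcal I|k)^2\le\Bigl(\sum_{j\in\mathcal I}H_j\Bigr)\Bigl(\sum_{j=1}^kh_j\tr Q^\circ_\eta h_j\Bigr)\le|\mathcal I|(64\rho)^2k^2 .
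\]
Therefore $\rho\ge\sqrt{k/J}/64$. \qed

\subsection{The example of Remark~\ref{rem:gain}}\label{app:gain}

Let $x_1^+=x_1+u_1$, $x_2^+=p$ and $q=u_2$, with $|u_1|\le1/N$ and $|x_1|,|x_2|,|u_2|\le1$. The gain $u=(-x_1/N,0)$ with $Q=I$ admits the plan $x=e_1$, $z_l=0$, $v_l=0$. The gain $u=(-x_1,0)$ with $Q=\diag(N^{-2},1)$ admits the plan $x=0$, $z_l=0$, $v_l=(0,\frac12)$. Both use unit radii.

Suppose that one pair $(K,Q)$, which we may take tight with rate $\sigma$, admits both plans divided by $\rho\ge1$. The first gives $\sqrt{Q_{11}}\ge1/\rho$. The bound on $u_1$ gives $\sqrt{\sigma Q_{11}}\ge\sqrt{Q_{11}}-1/N$, so $1-\sigma\le2\rho/N$. For the second plan, the last two diagonal entries of \eqref{eq:step}, together with \eqref{eq:rate}, give $1/(4\rho^2)\le\alpha_{l+1}^2-\sigma\alpha_l^2$. Summing over $l<N$ yields $N/(4\rho^2)\le1+2\rho$. Hence $\rho\ge(N/12)^{1/3}$. \qed

\end{document}
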